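# A Short Proof of Homotopy Convergence for Variational Inequalities in Unbounded Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X=\{x\in R^n: g(x)\le 0\}$, where the components of $g$ are convex $C^{r+1}$ functions, $r\ge2$, and Slater's condition holds. Let $F:X\to R^n$ be a $C^r$ mapping such that $\{x\in X:(x-z^0)^TF(x)<0\}$ is bounded for some $z^0\in X$. Xu, Yu and Feng proved, assuming also that the active constraint gradients are linearly independent, that the combined homotopy path from almost every interior starting point leads to solutions of the variational inequality. We give a short proof based on one change of variables and one convexity inequality. It needs neither Sard's theorem nor the classification of one-dimensional manifolds, and it does not use the linear independence assumption.

**Key words:** Homotopy method, Interior point method, Slater condition, Variational inequality

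## 1. Introduction

Given a closed convex set $X\subset R^n$ and a mapping $F:X\to R^n$, the problem $\mathrm{VI}(X,F)$ asks for a point $x^*\in X$ with

$$(x-x^*)^TF(x^*)\ge 0,\quad \forall x\in X. \tag{1}$$

Its existence theory, algorithms and uses in equilibrium modelling are surveyed in [1].

Homotopy methods are of interest here because they require neither monotonicity nor a starting point close to a solution. They go back to Hirsch's proof of the no-retraction theorem [2] and to the constructive arguments of [3–5]; see the books [6, 7].

Lin and Li [8] applied the combined homotopy of [9] to (1) with $X$ bounded. Xu, Yu and Feng [10, Theorem 3.1] extended the result to unbounded $X$. Later papers work under the hypothesis that there is no solution at infinity [11, 12]. Recent studies of path following treat randomly perturbed problems on a ball [13] and problems on polytopes [14].

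The proof in [10] obtains the path from the parametrized Sard theorem, the regular value theorem and the classification of one-dimensional manifolds. It bounds the multipliers by contradiction in two cases, one using normal cones and the other using linear independence of the active gradients. It then examines four possible locations for the end of the path, and finishes with the Karush–Kuhn–Tucker (KKT) characterization of solutions.

This paper replaces that argument by two observations.

- The paths from all starting points are trajectories of one vector field. They sweep out volume at a rate that does not change with time, so almost every bounded trajectory has a finite lifetime.
- One inequality, with a free test point $z\in X$, does everything else. The choice $z=z^0$ bounds $x$, the starting point $z=x^0$ bounds the multipliers, and an arbitrary $z$ gives (1) in the limit.

The ingredients have precedents. Viewing the paths as level curves of a single mapping is the idea of [2–4], and the vector field is the classical one formed from the minors of the Jacobian [6, 7]. The volume argument is of Poincaré recurrence type, and identity (4) below is a case of the coarea formula. Milnor [15] used a different volume computation in place of topology to prove Brouwer's theorem. Our inequality is the computation in [10, Lemma 3.2], with the test point left free and one discarded term retained. Bounding multipliers by means of a Slater point is standard in convex duality; see, e.g., [16]. The contribution here is the combination of these ideas into a short, self-contained proof.

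Section 2 fixes notation and proves the volume lemma. Section 3 proves the theorem and derives its variants under other common hypotheses on $F$.

## 2. Preliminary Lemmas

Throughout, $r\ge2$ is an integer, $g=(g_1,\dots,g_m)^T:R^n\to R^m$, and

$$X=\{x\in R^n:g(x)\le0\},\qquad X^0=\{x\in R^n:g(x)<0\}.$$

We write $\nabla g=(\nabla g_1,\dots,\nabla g_m)$, and $R^m_+$, $R^m_{++}$ for the nonnegative and positive orthants. Norms are Euclidean.

Besides the implicit function theorem and the change of variables formula for integrals, we use the following basic facts [17, Chapters II and V]. For a $C^1$ vector field on an open set $U$, each initial point has a unique maximal solution, and the flow is $C^1$ on its open domain. If a maximal forward solution has a finite lifetime $\tau$, then it has no limit point in $U$ as $t\to\tau$.

Let $\Omega\subset R^N$ be open, let $U=\Omega\times(0,\infty)$ with points $p=(w,\mu)$, and let $G:U\to R^N$ be a $C^r$ mapping. Define a vector field $V$ on $U$ by

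$$u^TV(p)=-\det\begin{pmatrix}DG(p)\\ u^T\end{pmatrix},\quad\forall u\in R^{N+1}. \tag{2}$$

Its components are the signed maximal minors of $DG$. Hence $V$ is $C^{r-1}$, and $V(p)\neq0$ exactly when $DG(p)$ has rank $N$. For $w\in\Omega$, let $\psi(w,t)$, $0\le t<\tau(w)$, be the maximal forward solution of $\dot p=V(p)$ starting from $(w,1)$.

**LEMMA 2.1.** *Suppose that $d(w):=\det\partial_wG(w,1)>0$ for all $w\in\Omega$.*

(a) *For every $w\in\Omega$, $\psi(w,\cdot)$ is an injective $C^r$ curve along which $G$ is constant and $V\ne0$, and on which $\mu<1$ for $t>0$.*

(b) *For almost every $w\in\Omega$, if this curve is bounded, then $\tau(w)<\infty$.*

*Proof.* (a) Taking for $u^T$ the rows of $DG$ in (2) gives $DG\,V=0$, so $G$ is constant along solutions. Taking $u=e_{N+1}$ gives $\dot\mu=-d(w)<0$ at every point $(w,1)$. Thus the solution enters the region $\mu<1$, and it cannot return to $\mu=1$, since $\dot\mu\ge0$ at a first return. It is not constant, so by uniqueness it meets no zero of $V$.

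If $\psi(w,t)=\psi(w',t')$ with $t\ge t'$, uniqueness gives $\psi(w,t-t')=(w',1)$, whence $t=t'$ and $w=w'$. So $\psi$ is injective, even as a function of $(w,t)$.

(b) Consider $\psi$ on the open set $E=\{(w,t):w\in\Omega,\ 0<t<\tau(w)\}$. Differentiating $G(\psi(w,t))=G(w,1)$ and using $\partial_t\psi=V$, we obtain

$$\begin{pmatrix}DG\\ V^T\end{pmatrix}D\psi=\begin{pmatrix}\partial_wG(w,1)&0\\ *&\|V\|^2\end{pmatrix}, \tag{3}$$

where $DG$ and $V$ are evaluated at $\psi(w,t)$. By (2), the first factor has determinant $-\|V\|^2\neq0$. Therefore $|\det D\psi(w,t)|=d(w)$ for all $t$.

Let $B_k$ be the open ball of radius $k$ about the origin, and let $\theta_k(w)$ be the total time that $\psi(w,\cdot)$ spends in $B_k$. Since $\psi$ is injective, a change of variables gives

$$\int_\Omega d(w)\,\theta_k(w)\,dw=\operatorname{vol}\big(\psi(E)\cap B_k\big)<\infty. \tag{4}$$

Hence, for almost every $w$, all of $\theta_1(w),\theta_2(w),\dots$ are finite. If the curve is bounded, then $\tau(w)=\theta_k(w)$ for large $k$. □

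## 3. Main Results

The following is Theorem 3.1 of [10], with its labels for the hypotheses. Its hypothesis (B), linear independence of the active gradients at each boundary point of $X$, is omitted.

**THEOREM 3.1.** *Let $F:X\to R^n$ be a $C^r$ mapping, $r\ge 2$, and assume:*

(A) *the $g_i$ are convex $C^{r+1}$ functions and $X^0\neq\emptyset$;*

(C) *there are $z^0\in X$ and $M>0$ such that $(x-z^0)^TF(x)\ge0$ for all $x\in X$ with $\|x\|>M$.*

*Then the following statements hold.*

(1) *$\mathrm{VI}(X,F)$ has a solution.*

(2) *For almost every $w^0=(x^0,y^0)\in X^0\times R^m_{++}$, the equation*

$$H(w^0,w,\mu)=\begin{pmatrix}(1-\mu)(F(x)+\nabla g(x)y)+\mu(x-x^0)\\ Yg(x)-\mu Y^0g(x^0)\end{pmatrix}=0, \tag{5}$$

*where $w=(x,y)$, $Y=\operatorname{diag}(y)$ and $Y^0=\operatorname{diag}(y^0)$, determines a smooth curve $\Gamma_{w^0}$ starting from $(w^0,1)$. Precisely, the connected component of $(w^0,1)$ in the solution set of (5) in $X^0\times R^m_{++}\times(0,1]$ is a $C^r$ half-open arc with endpoint $(w^0,1)$, along which $\mu\to0$. Its limit set $T\subset X\times R^m_+\times\{0\}$ is nonempty, and the $x$-component of every point of $T$ solves $\mathrm{VI}(X,F)$.*

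Put $\Omega=X^0\times R^m_{++}$. For $w^0\in\Omega$, let $\kappa=-g(x^0)^Ty^0>0$, and let $Z$ be the set of solutions of (5) in $\Omega\times(0,1)$. We first prove the inequality announced in the introduction.

**LEMMA 3.1.** *Under* (A), *every $(x,y,\mu)\in Z$ and $z\in X$ satisfy*

$$(x-z)^TF(x)+\frac{\mu}{1-\mu}(x-z)^T(x-x^0)+\sum_{i=1}^m|g_i(z)|\,y_i\le\mu\kappa. \tag{6}$$

*Proof.* By the first equation of (5), the first two terms add up to $(z-x)^T\nabla g(x)y$. By convexity and $y>0$, this is at most $g(z)^Ty-g(x)^Ty$. Here $g(z)^Ty=-\sum_i|g_i(z)|y_i$, and $-g(x)^Ty=\mu\kappa$ by the second equation of (5). □

**LEMMA 3.2.** *Under the hypotheses of Theorem 3.1, $Z$ is bounded for every $w^0\in\Omega$.*

*Proof.* Take $z=z^0$ in (6). If $\|x\|>M$, the first term is nonnegative, so

$$(x-z^0)^T(x-x^0)\le(1-\mu)\kappa\le\kappa,$$

which confines $x$ to a fixed ball. Thus $x$ stays in a compact set $K\subset X$.

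Now take $z=x^0$. The second term of (6) is nonnegative, so

$$\sum_{i=1}^m|g_i(x^0)|\,y_i\le\kappa+\max_{\xi\in K}\,(x^0-\xi)^TF(\xi).$$

Since every $g_i(x^0)\neq0$ and $y>0$, this bounds $y$. □

*Proof of Theorem 3.1.* On $U=\Omega\times(0,\infty)$ define the $C^r$ mapping

$$G(w,\mu)=\begin{pmatrix}x+\frac{1-\mu}{\mu}\big(F(x)+\nabla g(x)y\big)\\[2pt] -\frac1\mu\,Yg(x)\end{pmatrix}.$$

It does not involve $w^0$, and

$$H(w^0,w,\mu)=\mu\begin{pmatrix}I_n&0\\0&-I_m\end{pmatrix}\big(G(w,\mu)-G(w^0,1)\big).$$

So (5) says that $G(w,\mu)=G(w^0,1)$. Since $G(w,1)=(x,-Yg(x))$, we have $d(w)=\prod_i(-g_i(x))>0$, and Lemma 2.1 applies.

Fix $w^0$ outside the null set of Lemma 2.1(b), and write $\gamma(t)=\psi(w^0,t)$ and $\tau=\tau(w^0)$. For $t>0$ the curve $\gamma$ lies in $Z$, so it is bounded by Lemma 3.2. Hence $\tau<\infty$. Consequently the set $T$ of limit points of $\gamma(t)$ as $t\to\tau$ is nonempty and disjoint from $U$.

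Let $(x^*,y^*,\mu^*)\in T$. Then $x^*\in X$, $y^*\ge0$, and by (5)

$$y_i^*g_i(x^*)=\mu^*y_i^0g_i(x^0),\quad i=1,\dots,m.$$

If $\mu^*>0$, these products are negative, which puts the point in $U$. So $\mu^*=0$, and therefore $\mu\to0$ along $\gamma$. Passing to the limit in (6) now gives

$$(x^*-z)^TF(x^*)\le0,\quad\forall z\in X.$$

Thus $x^*$ solves $\mathrm{VI}(X,F)$. In particular, statement (1) holds.

Finally, let $\Gamma_{w^0}=\gamma([0,\tau))$. This set is closed in $\Omega\times(0,1]$ because $\mu\to0$ along $\gamma$. Since $V\neq0$ along $\gamma$, the matrix $DG$ has full rank there. By the implicit function theorem, the solution set of (5) near each $\gamma(t)$ is a single $C^r$ arc, which $\gamma$ parametrizes (one-sidedly at $t=0$, as $\mu\le1$). So $\Gamma_{w^0}$ is also open in the solution set, and it is the component described in statement (2). □

**REMARK 3.1.** Letting $\mu\to0$ in (5) shows that each $(x^*,y^*,0)\in T$ also satisfies the KKT system $F(x^*)+\nabla g(x^*)y^*=0$, $Y^*g(x^*)=0$. Omitting (B) enlarges the class of admissible sets. For example, the cone in $R^3$ given by the four constraints $\pm x_1\pm x_2\le x_3$ satisfies (A) and violates (B) at the origin.

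**REMARK 3.2.** A reader willing to quote differential topology can replace Lemma 2.1 by the following argument. The mapping $G(\cdot,1)$ is a diffeomorphism of $\Omega$ onto itself, with inverse $(x,v)\mapsto\big(x,(-v_i/g_i(x))_i\big)$. So, by Sard's theorem, $G(w^0,1)$ is a regular value of $G$ for almost every $w^0$. The solution set of (5) in $\Omega\times(0,1]$ is then a one-dimensional manifold whose only boundary point is $(w^0,1)$. The component of that point is a half-open arc that is closed in $U$, so its open end has no limit point in $U$. The rest of the proof is unchanged.

The corollaries of [10] follow just as quickly, again without (B).

**COROLLARY 3.1.** *Theorem 3.1 remains true if* (C) *is replaced by any one of the following conditions.*

(a) *$F$ is coercive: for some $a\in X$, $(F(x)-F(a))^T(x-a)/\|x\|\to+\infty$ as $\|x\|\to\infty$ in $X$. This includes strongly monotone $F$.*

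(b) *$F$ is pseudo-monotone on $X$, and for some $a\in X$ every sequence in $X$ with $\|x^k\|\to\infty$ has a term with $(x^k-a)^TF(a)\ge0$.*

(c) *$X$ is a product of intervals and $F$ is a uniform P-function: for some $\alpha>0$,*

$$\max_i\,(F_i(x)-F_i(x'))(x_i-x_i')\ge\alpha\|x-x'\|^2,\quad\forall x,x'\in X.$$

*Proof.* In case (a), $(x-a)^TF(x)>0$ for large $\|x\|$, so (C) holds with $z^0=a$.

In case (b), pseudo-monotonicity turns $(x^k-a)^TF(a)\ge0$ into $(x^k-a)^TF(x^k)\ge0$. Hence $\{x\in X:(x-a)^TF(x)<0\}$ contains no sequence tending to infinity, and (C) holds again.

In case (c), it suffices to bound $x$ on $Z$, since this was the only use of (C). Let $i$ attain the maximum for the pair $x,x^0$, and let $z\in X$ be $x$ with its $i$th coordinate replaced by $x_i^0$. The second and third terms of (6) are nonnegative, so $(x_i-x_i^0)F_i(x)\le\kappa$. Therefore

$$\alpha\|x-x^0\|^2\le\kappa+\|F(x^0)\|\,\|x-x^0\|,$$

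which bounds $x$. □

Case (c) also covers the uniformly diagonally dominant mappings on rectangular sets considered in [10]. If such a mapping has constant $c$, it is a uniform P-function with $\alpha=c/n$.
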